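# A Square-Root Law for Single-Period and Multi-Period Relaxations of Big-Bucket Lot-Sizing Problems: Zero Setup Times and Stationary Costs

Claude

*Autonomous unpublished manuscript*

We determine how much of the integrality gap of multi-item big-bucket lot-sizing can be removed, in the worst case, by convexifying a few periods at a time. We assume one machine, zero setup times, and costs that depend on the item but not on the period. We also assume that, over any $w$ consecutive periods, average capacity exceeds average demand by at least $\delta$ times the largest capacity. For fixed $w$, the worst-case ratio between the optimum and the $(\ell,S)$ bound is $\Theta(1/\delta)$. Single-period reverse cover inequalities reduce it to $\Theta(1/\sqrt\delta)$, whatever the number of items, the horizon and the costs. The proof gives a polynomial-time $O(w^2/\sqrt\delta)$-approximation algorithm. Longer windows do not improve this order: with the convex hulls of all windows of $k$ consecutive periods, the ratio remains $\Theta(1/\sqrt\delta)$, uniformly in $k$. If the $k$ periods need not be consecutive, it is still $\Omega(1/\sqrt{k\delta})$.

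*Key words:* Lot-Sizing; Integer Programming; Valid Inequalities; Integrality Gap; Approximation Algorithms.

*Mathematics Subject Classification:* 90B30; 90C11; 90C57.

---

## 1. Introduction

In a big-bucket lot-sizing problem, several items share a machine in each period, and each item pays its own setup cost. Strong formulations are usually built in two stages. One first convexifies every item separately. One then adds inequalities from relaxations that involve all items but only one or two periods. Doostmohammadi and Akartunalı [6] derive many such inequalities for zero setup times, and they close by proposing the study of $k$-period relaxations.

The value of this approach has been judged by experiment. In this paper, we ask what it guarantees. For stationary costs and the slack condition of Definition 1.1, our contributions are (i) tight worst-case bounds, in terms of the slack, on the gap of the $(\ell,S)$ relaxation and of its strengthening by reverse cover inequalities, (ii) a rounding algorithm whose guarantee depends only on the slack parameters, and (iii) instances on which windows of any prescribed length do no better, up to a constant factor, than single periods.

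### 1.1 A Formulation for the Big-Bucket Lot-Sizing Problem

There are $n$ items and $T$ periods. The variables $x^i_t$, $y^i_t$ and $s^i_t$ denote the production, setup and closing stock of item $i$ in period $t$. Quantities are measured in units of machine time, and all data are nonnegative.

$$\min\ \sum_{i,t}\big(f^iy^i_t+h^is^i_t\big)\tag{1}$$

$$\text{s.t.}\quad s^i_{t-1}+x^i_t-s^i_t=d^i_t\qquad\text{for all } i,t\tag{2}$$

$$\sum_i x^i_t\le C_t\qquad\text{for all } t\tag{3}$$

$$x^i_t\le C_ty^i_t\qquad\text{for all } i,t\tag{4}$$

$$x,s\ge0,\quad s^i_0=s^i_T=0,\quad y\in\{0,1\}^{n\times T}\tag{5}$$

We assume that the instance is feasible and that every item has some demand. We scale quantities so that $\max_tC_t=1$, and number the items so that $h^1\ge\dots\ge h^n$. Let $D_t=\sum_id^i_t$, and let OPT be the optimal value. For a sequence $g$, we write $g[a,b]=g_a+\dots+g_b$. We also write $c^+=\max\{c,0\}$.

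**Definition 1.1** *Let $1\le w\le T$ and $0<\delta\le1$. An instance has **$(w,\delta)$-slack** if $C[a,b]-D[a,b]\ge w\delta$ for every interval $[a,b]$ of $w$ periods.*

With constant capacity, this says that the $w$-period moving average of utilization never exceeds $1-\delta$. If $w>1$, demand may exceed capacity in individual periods. The condition does not prevent an optimal plan from filling the machine for long stretches.

### 1.2 Literature Review

The multi-item problem is strongly NP-hard [5]. The $(\ell,S)$ inequalities of [3] describe the convex hull of an uncapacitated item. Cover and reverse cover inequalities for a single-period relaxation were introduced in [13]. The computational study [2] identified single-machine, multi-period submodels as the main obstacle to better bounds. This led to the two-period closures of [1] and to the inequalities of [6].

Existing guarantees for this model are of a different kind from ours. The linear program of Manne [12] is accurate when there are many more items than periods, and the error bounds of [4] depend on the parameters of the instance. The progressive interval heuristics of [7] are asymptotically optimal when the parameters are uniformly bounded. Constant-factor algorithms are given in [9, 10] for a model in which all items share one setup per period. We know of no earlier multiplicative bound for the $(\ell,S)$ relaxation of (1)–(5), or for its multi-period closures, that is independent of the number of items, the horizon and the costs.

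We borrow several standard tools. Cutting the horizon according to accumulated fractional setups is familiar from [9]. We also use the total unimodularity of two laminar families [14], the queueing recursion of Lindley [11], and the device of squaring that recursion [8].

Section 2 defines the relaxations and states the main result. Section 3 cuts a fractional plan into pieces, and Section 4 schedules them. Section 5 discusses separation and running time. Section 6 proves the lower bounds.

## 2. The Relaxations and the Main Result

Let $P^{LS}$ be the linear relaxation of (2)–(5), strengthened by the $(\ell,S)$ inequalities

$$\sum_{t\in S}x^i_t\le\sum_{t\in S}d^i[t,\ell]\,y^i_t+s^i_\ell,\qquad S\subseteq\{1,\dots,\ell\}.$$

Taking $S=\{t+1,\dots,\ell\}$ and using (2), we obtain

$$s^i_t\ge\big(1-y^i[t+1,\ell]\big)\,d^i[t+1,\ell].\tag{6}$$

Put $Y^i=y^i[1,T]$. By (6) with $t=0$, and by (4), we have $Y^i\ge\max\{1,d^i[1,T]\}$.

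For $0\le j\le n$, define

$$S^j_t=\sum_{i\le j}s^i_t,\qquad \mu^j_t=C_t-\sum_{i\le j}d^i_t .$$

Let $P^{RC}$ be the set of points of $P^{LS}$ that satisfy the **reverse cover inequalities**

$$\sum_{i\in Q}\big(x^i_t-\mu^j_ty^i_t\big)\le S^j_{t-1}\qquad\text{for all } j,t\text{ with }\mu^j_t>0\text{ and all }Q\subseteq\{j+1,\dots,n\}.\tag{7}$$

These inequalities are not new. For $j\ge1$ and $Q\neq\emptyset$, they are the item-extended reverse cover inequalities of [6, Proposition 3.10], with reverse cover $\{1,\dots,j\}$ and with every production bound equal to $C_t$. The only reverse covers we need consist of the items that are most expensive to hold.

For a set $K$ of periods, let $X_K$ be defined by (2)–(5) with the capacity constraints (3) imposed only for $t\in K$. For $k\ge1$, put

$$P^{W}_k=\bigcap_{K\text{ an interval},\ |K|\le k}\operatorname{conv}(X_K),\qquad P_k=\bigcap_{|K|\le k}\operatorname{conv}(X_K).$$

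The set $X_K$ keeps every balance equation and every integrality condition of the whole horizon. Hence $P_2$ satisfies all inequalities valid for the two-period relaxations of [1, 6], whether the two periods are consecutive or not.

**Proposition 2.1** *We have $P_k\subseteq P^W_k\subseteq P^{RC}$. Every point of $P^{LS}$ satisfies $-\mu^j_t\le S^j_{t-1}$. For every $\kappa>0$, every point of $P^{RC}$ satisfies*

$$\sum_{i>j}\big(x^i_t-\kappa y^i_t\big)^+\le\big(\mu^j_t-\kappa\big)^++S^j_{t-1}.\tag{8}$$

**Proof.** Write $\mu=\mu^j_t$ and $S=S^j_{t-1}$. Constraints (2) and (3) give

$$\sum_{i>j}x^i_t\le\mu+S,\tag{9}$$

and in particular $-\mu\le S$. Consider a point of $X_{\{t\}}$. If some item of $Q$ is set up in period $t$, then (7) follows from (9). Otherwise the left side of (7) is zero. This proves the inclusions.

If $\mu\le0$, then (8) follows from (9). If $0<\mu\le\kappa$, it follows from (7). If $\mu>\kappa$, then

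$$(x^i_t-\kappa y^i_t)^+\le(1-\kappa/\mu)\,x^i_t+(\kappa/\mu)(x^i_t-\mu y^i_t)^+ .$$

Summing over $i>j$ and using (7) and (9) gives the bound $\mu-\kappa+S$. □

Let $\mathrm{LB}(P)$ denote the minimum of (1) over $P$. All constants hidden in $O(\cdot)$ below are absolute.

**Theorem 2.2** *Every feasible instance of (1)–(5) with $(w,\delta)$-slack satisfies:*

1. $\mathrm{OPT}\le O(w^2/\delta)\,\mathrm{LB}(P^{LS})$.
2. $\mathrm{OPT}\le O(w^2/\sqrt\delta)\,\mathrm{LB}(P^{RC})$. *A feasible plan within this bound can be found in polynomial time.*

*Conversely, let $0<\delta\le1/4$ and $k\ge1$. Each of the following holds for some instance with $(1,\delta)$-slack, constant capacity, at most four items and $\mathrm{OPT}>0$:*

3. $\mathrm{OPT}\ge\mathrm{LB}(P^{LS})/(2\delta)$.
4. $\mathrm{OPT}\ge\mathrm{LB}(P^W_k)/(23\sqrt\delta)$.
5. $\mathrm{OPT}\ge\mathrm{LB}(P_k)/(6\sqrt{k\delta})$.

An instance with $(1,\delta)$-slack has $(w,\delta)$-slack for every $w\le T$, and empty periods can be appended to it. So, for fixed $w$, every relaxation between $P^{RC}$ and $P^W_k$ has worst-case ratio $\Theta(1/\sqrt\delta)$. The same holds for $P_k$ when $k$ is fixed.

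The square root has a simple source. Inserting a lot of size $q$ into a busy schedule displaces other production, and the slack needs about $q/\delta$ periods to absorb it. A reverse cover inequality charges for only one of these periods. On the other hand, splitting lots into pieces of size $q$ multiplies setup costs by $1/q$. The two losses are equal at $q=\sqrt\delta$.

## 3. Cutting a Fractional Plan into Pieces

In this section and the next, we fix an instance with $(w,\delta)$-slack and a point $(x,y,s)\in P^{RC}$. We use the parameters

$$q=\sqrt\delta,\qquad\kappa=2q,\qquad\varepsilon=\frac{\delta}{2w},\qquad\gamma=\frac{\delta}{3w},\qquad\eta=\frac{\gamma\delta}{4}.$$

We will cut production into *large* pieces of size exactly $q$ and *small* pieces of size at most $\varepsilon$.

### 3.1 Smoothing and Segments

Let $\tilde x=(1-\gamma)x+\gamma d$. This plan has stock $\tilde s=(1-\gamma)s$ and load $\tilde X_t=\sum_i\tilde x^i_t$.

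**Proposition 3.1** *For all $a\le b$, we have $(1+\eta)\tilde X[a,b]\le C[a,b]+\delta$. Moreover, $\tilde X[1,b]\le C[1,b]$ for all $b$, and $(1+\eta)\tilde X[1,b]\le C[1,b]$ for $b\ge w$.*

**Proof.** We have $\tilde X_t\le C_t+\gamma(D_t-C_t)$. Let $\Lambda=b-a+1$. Split $[a,b]$ into an initial part of fewer than $w$ periods and $\lfloor\Lambda/w\rfloor$ windows of $w$ periods. The initial part lies in some window, so its demand is at most $w$. Hence $(D-C)[a,b]\le2w-\delta\Lambda$, and

$$\tilde X[a,b]\le C[a,b]+2\gamma w-\gamma\delta\Lambda .$$

Also $\eta\tilde X[a,b]\le\eta(\Lambda+2\gamma w)\le\gamma\delta\Lambda+\gamma w$. Adding the two bounds proves the first claim.

If $a=1$, feasibility shows that demand does not exceed capacity in the initial part. Thus $\tilde X[1,b]\le C[1,b]-\gamma\delta w\lfloor b/w\rfloor\le b$. For $b\ge w$, the subtracted term is at least $\gamma\delta b/2\ge\eta b$. □

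For each item $i$, partition the horizon into intervals $[p,\ell]$, called **segments**. Each of the periods $1,\dots,w-1$ is a segment by itself. From period $w$ on, we take successive maximal intervals with $y^i[p+1,\ell]\le1/4$, and we call these segments *regular*. There are at most $4Y^i+1\le5Y^i$ regular segments. Segments without demand are ignored.

Allocate the production $\tilde x^i$ to the segments in first-in, first-out order. Consider a segment $[p,\ell]$ with total demand $m$. At the end of period $t$, let $U(t)$ be the part of $m$ not yet produced, and let $R(t)$ be the part not yet demanded. The stock belonging to the segment is $\sigma(t)=R(t)-U(t)\ge0$. These stocks sum to $\tilde s^i_t$.

We index units from the end of the segment, by $\xi\in(0,m]$. Production unit $\xi$ is made in period $\pi(\xi)$, and demand unit $\xi$ is required in period $\tau(\xi)$, where

$$\pi(\xi)=\min\{t:U(t)<\xi\},\qquad\tau(\xi)=\min\{t:R(t)<\xi\}.$$

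Both functions are nonincreasing.

**Proposition 3.2** *For $t\ge p$, we have $U(t)\le R(t)/2$, and hence $U(t)\le\sigma(t)$. If $\xi,\xi'\in(0,m]$ and $\xi'\le2\xi$, then $\pi(\xi)\le\tau(\xi')$.*

**Proof.** For $t\ge\ell$, both $U(t)$ and $R(t)$ vanish. For $p\le t<\ell$, we have $U(t)=(R(t)-\tilde s^i_t)^+$. By (6) and $\gamma\le1/3$,

$$\tilde s^i_t\ge\tfrac34(1-\gamma)R(t)\ge R(t)/2 .$$

Now let $t=\tau(\xi')$. Then $R(t)<\xi'\le m$, so $t\ge p$. Therefore $U(t)<\xi'/2\le\xi$. □

### 3.2 The Pieces

Among the units of item $i$ that $\tilde x$ makes in period $t$, **mark** the first $(1-\gamma)(x^i_t-\kappa y^i_t)^+$. The total unmarked volume of item $i$ is at most $(\kappa+\gamma)Y^i$.

In each segment, we match production units to demand units as follows. If $m>3\kappa$, there are three parts:

- The **reserve** $(m-\kappa,m]$, which is produced first, serves the demand units $(2\kappa,3\kappa]$.
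- The **head** $(2\kappa,m-\kappa]$ serves $(3\kappa,m]$, with unit $\xi$ serving $\xi+\kappa$.
- The **rest** $(0,r]$, where $r=2\kappa$, has unit $\xi$ serving $\xi$.

If $m\le3\kappa$, there is only a rest, with $r=m$. Each part is now cut.

- Scan the head, and close a *run* as soon as its marked volume or its unmarked volume reaches $q$. The last run may be incomplete. If a run has marked volume $q$, its marked units form a large piece. The other units of each run are cut into small pieces.
- Cut the reserve into small pieces.
- Cut the rest at $r/2,r/4,\dots$, stopping at the first value $r_0\le\eta r$. Cut each interval $(r2^{-j-1},r2^{-j}]$ above $r_0$ into small pieces. The **tail** $(0,r_0]$ is one small piece, since $r_0\le3\kappa\eta\le\varepsilon$.

A set of volume $c$ is always cut into $\lceil c/\varepsilon\rceil$ small pieces. The **due date** of a piece is the earliest period in which a demand unit served by it is required. Any plan that makes every piece by its due date meets all demands.

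**Proposition 3.3** *If a piece is not a tail, then $\tilde x$ makes all its units by its due date. The regular segments of item $i$ contain $O(wY^i/\sqrt\delta)$ pieces in total.*

**Proof.** By Proposition 3.2, it suffices to check that $\xi'\le2\xi$ whenever $\xi$ is a production unit of the piece and $\xi'$ is a demand unit served by the piece. A run lies in an interval $(c,c+\kappa]$ with $c\ge2\kappa$, so $\xi'\le c+2\kappa\le2\xi$. In the reserve, $\xi>2\kappa$ and $\xi'\le3\kappa$. In a dyadic interval of the rest, the claim is immediate.

Next, we count. There are at most $Y^i/q+5Y^i$ runs, each with at most one large piece. A closed run without a large piece has no more marked than unmarked volume. So the small pieces have total volume at most

$$2(\kappa+\gamma)Y^i+5Y^i(q+3\kappa)=O(qY^i).$$

Their number is therefore $O\big(qY^i/\varepsilon+Y^i/q+Y^i\log(1/\eta)\big)=O(wY^i/\sqrt\delta)$. □

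Let $v^i_t$ be the volume of the units in large pieces of item $i$ that $\tilde x$ makes in period $t$. Let $z^i_t$ be the volume of the small pieces of item $i$ with due date $t$. The plan $v+z$ meets all demands. Since large pieces consist of marked units, (8) gives

$$\sum_{i>j}v^i_t\le(\mu^j_t-\kappa)^++S^j_{t-1}.\tag{16}$$

We say that a large piece **straddles** $b$ if $\tilde x$ makes part of it by period $b$ and part of it later.

**Proposition 3.4** *The plan $v+z$ has the following properties.*

1. *Its stock of item $i$ at the end of period $t$ is at most $2s^i_t$.*
2. $(v^i+z^i)[a,b]\le(1+\eta)\,\tilde x^i[a,b]+2s^i_{a-1}$.
3. $\sum_i(v^i+z^i)[1,b]\le C[1,b]$. *If some large piece straddles $b$, this holds with $C[1,b]-\kappa$ on the right.*

**Proof.** Fix a segment. Let $e(b)$ be its cumulative production through period $b$ under $v+z$, minus the corresponding quantity $m-U(b)$ under $\tilde x$. Since $v+z$ meets the demand of the segment, $e(b)\ge-\sigma(b)$.

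By Proposition 3.3, $e(b)$ can be positive only if the tail is due by $b$. In that case $b\ge p$ and $U(b)<r_0/2\le\eta m/2$. Since always $e(b)\le U(b)$, we obtain

$$e(b)>0\quad\Longrightarrow\quad b\ge p\ \text{ and }\ e(b)\le U(b)\le\eta\,(m-U(b)).\tag{17}$$

By Proposition 3.2, it follows that $e(b)\le\sigma(b)$. Summing over the segments proves part 1.

For part 2, let $g=U(a-1)-U(b)$ be the production of the segment in $[a,b]$ under $\tilde x$. We claim that $e(b)\le\eta g+\sigma(a-1)$.

*Case I: $a-1\ge p$.* Then $e(b)\le U(b)\le U(a-1)\le\sigma(a-1)$.

*Case II: $a-1<p$.* Then $m-U(b)=\sigma(a-1)+g$, and the claim follows from (17).

Under $v+z$, the production of the segment in $[a,b]$ is $g+e(b)-e(a-1)\le(1+\eta)g+2\sigma(a-1)$. Summing over the segments proves part 2.

For part 3, suppose that a large piece of the segment straddles $b$. Then $U(b)>2\kappa$. If $R(b)<3\kappa$, then $b\ge p$ and Proposition 3.2 would give $U(b)<3\kappa/2$. Hence $R(b)\ge3\kappa$, and no piece of the reserve or of the rest is due by $b$. However, $\tilde x$ has made the whole reserve by then, because the reserve precedes the head. Thus $e(b)\le-\kappa$.

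It remains to sum over all segments and apply Proposition 3.1. For $b\ge w$, the positive terms $e(b)$ total at most $\eta\tilde X[1,b]$, by (17). For $b<w$ there are no positive terms, because a segment with $p\le b$ is a single period and has $U(b)=0$. □

## 4. Scheduling the Pieces

### 4.1 Large Pieces

We assign each large piece, whole, to one of the periods in which $\tilde x$ makes part of it. Let $V^i_t$ be the resulting production of item $i$, and let $V_t=\sum_iV^i_t$ and $v_t=\sum_iv^i_t$.

**Proposition 4.1** *There is a random assignment with $\mathbb E V^i_t=v^i_t$ such that every outcome satisfies:*

1. $\sum_{i>j}V^i_t\le q\big\lceil\sum_{i>j}v^i_t/q\big\rceil$ *for all $t$ and all $j\ge0$.*
2. $|V[1,b]-v[1,b]|\le q$ *for all $b$. The difference is zero if no large piece straddles $b$.*
3. $C_t-V_t\ge\min\{C_t,q\}$ *for all $t$.*

**Proof.** Let $\alpha_{Lt}$ be the fraction of piece $L$ that $\tilde x$ makes in period $t$. Consider two families of sets of pairs $(L,t)$ with $\alpha_{Lt}>0$. The first has one set for each piece. The second has the sets $\{(L,t):t\le b\}$ and, for each $t$ and $j$, the set of pairs $(L,t)$ whose item has index greater than $j$.

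Both families are laminar. The incidence matrix of a union of two laminar families is totally unimodular [14, Theorem 41.11]. Hence $\alpha$ is a convex combination of 0–1 vectors whose sum over each set lies between the floor and the ceiling of the sum of $\alpha$ over that set. This combination gives the required expectation and parts 1 and 2. For the last claim of part 2, note that $v[1,b]/q$ is an integer when no piece straddles $b$.

By (16) with $j=0$, we have $v_t\le(C_t-\kappa)^+$. So either $V_t=0$ or $V_t\le C_t-\kappa+q=C_t-q$. □

### 4.2 Small Pieces

Call period $t$ **open** if $C_t-D_t\ge\delta$. Any $w$ consecutive periods contain an open period.

We schedule the small pieces backwards, for $t=T,T-1,\dots,1$, in the remaining capacity $C_t-V_t$. A small piece is *waiting* in period $t$ if its due date is at least $t$ and it has not been completely scheduled. It is *interrupted* if it has been partly scheduled. Each period has two phases.

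1. If $t$ is open, complete all interrupted pieces.
2. Take the waiting pieces in increasing order of item index. Schedule them one after another, until no capacity or no waiting piece remains.

Each period creates at most one new interrupted piece. So at most $w$ pieces are interrupted when an open period is reached, and their volume is at most $w\varepsilon=\delta/2$. They fit by part 3 of Proposition 4.1, since an open period has $C_t\ge\delta$.

**Proposition 4.2** *The procedure schedules every small piece, and each one uses at most $w+1$ periods.*

**Proof.** Suppose that some volume is still waiting after period 1. Let $b$ be the largest period such that some volume is waiting after each of the periods $b,b-1,\dots,1$. These periods are full, and nothing was carried into period $b$. Thus

$$V[1,b]+\sum_iz^i[1,b]>C[1,b].$$

This contradicts part 3 of Proposition 3.4 and part 2 of Proposition 4.1, because $\kappa\ge q$.

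A piece that is interrupted in period $t$ is completed no later than the next open period of the backward scan. That period lies in $[t-w,t-1]$. If there is no such period, then $t\le w$. □

We now have a feasible plan. It remains to bound its stock.

**Proposition 4.3** *For each $j$, the expected stock of items $1,\dots,j$, summed over all periods, is at most $(68w/\sqrt\delta)\sum_tS^j_t$.*

**Proof.** Fix $j$, and write $S_t=S^j_t$, $\mu_t=\mu^j_t$ and $z_t=\sum_{i\le j}z^i_t$. Call the items $1,\dots,j$ *urgent*. Their stock at the end of period $t$ is $J_t+W_t$, where:

- $J_t\ge0$ is their stock under the plan $V+z$;
- $W_t$ is the volume of their small pieces that is made by period $t$ but is due later.

We have $W_0=W_T=0$. By Proposition 3.4, $\mathbb EJ_t\le2S_t$.

Let $\beta_t$ be the volume of non-urgent pieces made in Phase 1 of period $t$. It is at most $\delta/2$, and it is zero unless $t$ is open. If $W_{t-1}>0$, then period $t$ is full and its Phase 2 handles only urgent pieces. Therefore

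$$W_{t-1}>0\quad\Longrightarrow\quad W_{t-1}=W_t+z_t+V_t+\beta_t-C_t.\tag{18}$$

*Step 1: the backlog is never much larger than $S_t$.* Suppose that $W_{a-1}>0$, and let $b\ge a$ be the first period with $W_b=0$. No non-urgent piece is started in $[a,b]$. So only the first open period that the scan meets in $[a,b]$ can have $\beta_t>0$. Summing (18) and using Propositions 4.1, 3.4 and 3.1, in that order, gives

$$\begin{aligned}
W_{a-1}&\le z[a,b]+v[a,b]+2q+\delta/2-C[a,b]\\
&\le(1+\eta)\tilde X[a,b]+2S_{a-1}+2q+\delta/2-C[a,b]\\
&\le2S_{a-1}+4q .
\end{aligned}$$

In the second line, we used $v^i_t\le\tilde x^i_t$ for the non-urgent items. Consequently, for every $t$,

$$W_t\le2S_t+\min\{W_t,4q\}\le2S_t+\frac{8q}{\delta}\min\{W_t,\delta/2\}.\tag{19}$$

*Step 2: the backlog drifts down in open periods.* Let $V^>_t=\sum_{i>j}V^i_t$, and define

$$G_t=\begin{cases}V^>_t+(-\mu_t)^+&\text{if }\mu_t\le\kappa,\\ S_{t-1}&\text{if }\mu_t>\kappa,\end{cases}\qquad Z_t=J_t+G_t .$$

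If $\mu_t\le\kappa$, then $V^>_t-\mu_t=G_t-\mu_t^+$. In this case, (16) and Proposition 2.1 give $\mathbb EG_t\le2S_{t-1}$. If $\mu_t>\kappa$, then (16) and part 1 of Proposition 4.1 give $V^>_t-\mu_t\le G_t-q$. In both cases,

$$V^>_t-\mu_t\le G_t-\min\{\mu_t^+,q\},\qquad\text{and so}\qquad\mathbb E\sum_tZ_t\le4\sum_tS_t .$$

Under $V+z$, the urgent production in period $t$ is at most the urgent demand plus $J_t$. Hence $z_t+V_t-C_t\le J_t+V^>_t-\mu_t$. In an open period, $\min\{\mu_t^+,q\}\ge\delta$ and $\beta_t\le\delta/2$. Substituting into (18), we find

$$W_{t-1}\le\begin{cases}(W_t+Z_t-\delta/2)^+\ \le\ W_t+Z_t-\min\{W_t,\delta/2\}&\text{if }t\text{ is open},\\ W_t+Z_t&\text{otherwise.}\end{cases}\tag{20}$$

*Step 3: summation.* Summing (20) over all $t$ gives

$$\sum_{t\text{ open}}\min\{W_t,\delta/2\}\le\sum_tZ_t .$$

For any $t\ge1$, let $t'$ be the first open period with $t'\ge t$, or let $t'=T$ if there is none. Then $t'-t<w$, and (20) gives $W_t\le W_{t'}+Z[t+1,t']$. It follows that

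$$\sum_t\min\{W_t,\delta/2\}\le2w\sum_tZ_t .$$

Together with (19), this yields

$$\mathbb E\sum_t(J_t+W_t)\le\Big(4+\frac{64w}{\sqrt\delta}\Big)\sum_tS_t .\qquad□$$

**Proof of the bounds in parts 1 and 2 of Theorem 2.2.** Put $h^{n+1}=0$. The holding cost of any plan is a combination, with the nonnegative weights $h^j-h^{j+1}$, of the total stocks of the sets $\{1,\dots,j\}$. By Proposition 4.3, the expected holding cost is at most $68w/\sqrt\delta$ times that of $(x,y,s)$.

Pieces from the non-regular segments of item $i$ are made before period $w$, so together they need fewer than $w$ setups. By Propositions 3.3 and 4.2, the other pieces need $O(w^2Y^i/\sqrt\delta)$ setups. This proves the bound in part 2.

For part 1, start from a point of $P^{LS}$ and mark nothing. Then $v=0$, so (16) holds without the inequalities (7). The small pieces of item $i$ now have total volume at most $Y^i$, and the regular segments contain $O(wY^i/\delta)$ of them. The rest of the argument is unchanged. □

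## 5. Separation and Running Time

The $(\ell,S)$ inequalities can be separated in polynomial time [3]. For given $j$ and $t$, a most violated inequality (7) has

$$Q=\{i>j:\ x^i_t>\mu^j_ty^i_t\}.$$

So the family (7) can be separated exactly in $O(n^2T)$ time, and we can optimize over $P^{RC}$ in polynomial time.

If $\delta<T^{-2}$, we simply round every $y^i_t$ up to 1. Since $Y^i\ge1$, this loses a factor of at most $T<1/\sqrt\delta$.

Otherwise, we decrease $\delta$ by a factor of at most 4 so that it is a power of $1/4$, which makes $q$ rational. The number of pieces is polynomial in $n$ and $T$. The vector $\alpha$ in Proposition 4.1 can be written, in polynomial time, as a convex combination of polynomially many assignments. We run Section 4.2 on each assignment and keep the cheapest plan. This completes the proof of part 2 of Theorem 2.2.

## 6. Lower Bounds for Multi-Period Relaxations

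Throughout this section, $C_t=1$, $\delta\le1/4$ and $\rho=2\delta$. Every instance contains an item $E$ with setup cost 1 and holding cost 0. Its total demand is 1, spread evenly over the last $M=\lceil1/\delta\rceil$ periods. The other items together have demand at most $1-\rho$ in every period. Hence all the instances have $(1,\delta)$-slack.

### 6.1 The $(\ell,S)$ Relaxation

**Proof of part 3 of Theorem 2.2.** Let $T=2M$. Add an item $F$ with demand $1-\rho$ in every period, setup cost 0 and holding cost $1/\rho$. Make $F$ lot-for-lot, and put $x^E_t=y^E_t=1/M$ for $t\le M$. For $E$, this is an average of single-lot plans. The point therefore lies in $P^{LS}$, and it costs 1.

Every feasible plan satisfies $x^E_t\le\rho y^E_t+s^F_{t-1}$. Summing over $t$ shows that its cost is at least $1/\rho$. □

### 6.2 A Point That Survives Every Small Set of Periods

The remaining constructions have the following common features.

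- There is a number $\lambda\in[\rho,1)$, and $N=\lceil1/\lambda\rceil+1$.
- There are $N$ disjoint intervals $[u_j,t_j]$ with $t_j=u_j+k$. All of them precede the last $M$ periods.
- Each interval contains a set $A_j$ of periods, with $u_j,t_j\in A_j$.
- In a period of $A_j$, the only demand is $1-\lambda$. It is shared equally by two identical items, which together we call $F$.

In *plan $j$*, item $E$ makes its whole demand in period $t_j$, and the demand of $F$ for period $t_j$ is made in period $u_j$. Everything else is made lot-for-lot. Each item other than $E$ is set up in every period in which it has demand. Let $\bar p$ be the average of these $N$ plans.

**Proposition 6.1** *If $A_j\not\subseteq K$ for every $j$, then $\bar p\in\operatorname{conv}(X_K)$.*

**Proof.** Choose $a_j\in A_j\setminus K$, and modify the plans as follows for every $j$.

- In plan $j$, make the demand of $F$ for period $t_j$ in period $a_j$ instead of $u_j$.
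- In each of the other $N-1$ plans, move $(1-\lambda)/(N-1)\le\lambda$ units of production of $F$ from $a_j$ to $u_j$.

The setups and the average production are unchanged, and all demands are still met on time. In plan $j$, only period $a_j$ can be overloaded, and $a_j\notin K$. Constraint (4) holds there, since each item of $F$ makes at most $1-\lambda$. So all $N$ modified plans lie in $X_K$. □

If $F$ has holding cost $1/k$, then the holding cost of $\bar p$ is $1-\lambda\le1$.

### 6.3 Consecutive Periods

**Proof of part 4 of Theorem 2.2.** Let $\lambda=\sqrt\rho$. The horizon consists of $N$ blocks, followed by the last $M$ periods. Block $j$ consists of $\lceil k/\lambda\rceil$ initial periods, followed by $[u_j,t_j]$. Let $A_j=\{u_j,t_j\}$. Call these $2N$ periods *wide*, and call all other periods *narrow*.

The two items of $F$ have demand only in wide periods. Each has setup cost $\lambda/2$ and holding cost $1/k$. A fourth item $H$ has demand $1-\rho$ in every narrow period, setup cost 0 and holding cost $1/\lambda$.

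No interval of at most $k$ periods contains $A_j$. Hence $\bar p\in P^W_k$, by Proposition 6.1. Since $N\le3/\lambda$, its cost is at most $1+4N\lambda/2+1\le8$.

Now consider a feasible plan. For block $j$, define:

- $\nu_j$, the number of setups of $E$ in its wide periods;
- $\theta_j$, the stock of $F$ entering the block;
- $\phi_j$, the production of $F$ in its narrow periods.

The two wide periods make at least $2(1-\lambda)-\theta_j-\phi_j$ units of $F$. They therefore make at most $2\lambda\nu_j+\theta_j+\phi_j$ units of $E$.

In a narrow period $t$, the joint production of $E$ and $F$ is at most $\rho+s^H_{t-1}$. Let $\nu'$ be the number of narrow periods in which $E$ or an item of $F$ is set up. Adding up the production of $E$, we obtain

$$1\le2\lambda\sum_j\nu_j+\sum_j\theta_j+\rho\nu'+\sum_ts^H_t .$$

The stock $\theta_j$ is held throughout the initial periods of block $j$, at a cost of at least $\theta_j/\lambda$. The cost of the plan is thus at least

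$$\sum_j\nu_j+\frac1\lambda\sum_j\theta_j+\frac\lambda2\nu'+\frac1\lambda\sum_ts^H_t\ \ge\ \frac1{2\lambda},$$

where we used $\rho=\lambda^2$. The ratio is at least $1/(16\sqrt{2\delta})\ge1/(23\sqrt\delta)$. □

### 6.4 Arbitrary Sets of Periods

**Proof of part 5 of Theorem 2.2.** Let $\lambda=\rho$. The horizon consists of the $N$ intervals $A_j=[u_j,t_j]$, followed by the last $M$ periods. The pair $F$ has demand $1-\rho$ in every period, setup cost 0 and holding cost $1/k$. Since $|A_j|=k+1$, Proposition 6.1 gives $\bar p\in P_k$. Its cost is at most 2.

Consider a feasible plan with $\nu$ setups of $E$. Let $B_t$ be the stock of $F$, and let $e_t=(x^E_t-\rho)^+$. The capacity constraint gives $B_{t-1}\ge(B_t+x^E_t-\rho)^+$. Separating the cases $x^E_t\ge\rho$ and $x^E_t<\rho$, we obtain

$$B_{t-1}^2\ge B_t^2+e_t^2-2\rho B_t .$$

Since $B_0=B_T=0$, summation gives $\sum_tB_t\ge\sum_te_t^2/(2\rho)$.

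*Case I: $\nu\ge1/(2\rho)$.* Then the cost is at least $1/(2\rho)\ge1/(2\sqrt{k\rho})$.

*Case II: $\nu<1/(2\rho)$.* Then $\sum_te_t\ge1/2$, and at most $\nu$ of the terms are nonzero. Hence $\sum_te_t^2\ge1/(4\nu)$. The cost is at least

$$\nu+\frac1{8k\rho\nu}\ge\frac1{\sqrt{2k\rho}} .$$

In both cases, the ratio is at least $1/(4\sqrt{2k\delta})\ge1/(6\sqrt{k\delta})$. □

The same instance shows that the square root requires some restriction on the holding costs.

**Corollary 6.2** *If holding costs may vary arbitrarily over time, then for all $k\ge1$ and $0<\delta\le1/4$ there is an instance with $(1,\delta)$-slack and $\mathrm{OPT}\ge\mathrm{LB}(P_k)/(2(k+1)\delta)$.*

**Proof.** In the last instance, let $F$ have holding cost $1/\rho$ at the end of each period $t_j$ and of each of the last $M$ periods, and 0 elsewhere. Then $\bar p$ costs 1. Regard each $A_j$, and each of the last $M$ periods, as a block. In a feasible plan, the production of $E$ in a block is at most $(k+1)\rho$ times its number of setups there, plus the entering stock of $F$. Summing over the blocks gives $\mathrm{OPT}\ge1/((k+1)\rho)$. □

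## 7. Conclusions

For zero setup times, stationary costs and $(w,\delta)$-slack with $w$ fixed, we have found the worst-case order of the gap left by single-item, single-period and consecutive multi-period convexification. The step from items to single periods reduces the ratio from $1/\delta$ to $1/\sqrt\delta$. The step from single periods to windows of any prescribed length changes it by at most a constant factor. Reverse cover inequalities alone achieve the whole improvement in order, and they yield a constant-factor approximation algorithm when $w$ and $\delta$ are fixed.

These conclusions are consistent with the experiments of [6], in which reverse covers were the most frequently generated cuts and period-extended cuts were rare. Our results concern worst-case ratios, however. They do not predict the percentage of the gap closed on a given test set, and the instances of [6] need not satisfy our assumptions.

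Several questions remain open. We have not optimized the constants or the dependence on $w$. For arbitrary sets of $k$ periods with $k$ growing, we have only located the ratio between the orders $1/\sqrt{k\delta}$ and $1/\sqrt\delta$. Our lower bounds apply to the relaxations, and they do not rule out better approximation algorithms of a different kind. Finally, positive setup times lie outside our analysis, since splitting a lot then consumes capacity.

## References

[1] K. Akartunalı, I. Fragkos, A.J. Miller, and T. Wu. Local cuts and two-period convex hull closures for big-bucket lot-sizing problems. *INFORMS J. Comput.*, 28(4):766–780, 2016.

[2] K. Akartunalı and A.J. Miller. A computational analysis of lower bounds for big bucket production planning problems. *Comput. Optim. Appl.*, 53(3):729–753, 2012.

[3] I. Barany, T.J. Van Roy, and L.A. Wolsey. Strong formulations for multi-item capacitated lot-sizing. *Manag. Sci.*, 30(10):1255–1261, 1984.

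[4] G.R. Bitran and H. Matsuo. The multi-item capacitated lot size problem: error bounds of Manne's formulations. *Manag. Sci.*, 32(3):350–359, 1986.

[5] W.-H. Chen and J.-M. Thizy. Analysis of relaxations for the multi-item capacitated lot-sizing problem. *Ann. Oper. Res.*, 26(1):29–72, 1990.

[6] M. Doostmohammadi and K. Akartunalı. A polyhedral study of two-period relaxations for big-bucket lot-sizing problems: zero setup case. Manuscript, University of Strathclyde.

[7] A. Federgruen, J. Meissner, and M. Tzur. Progressive interval heuristics for multi-item capacitated lot-sizing problems. *Oper. Res.*, 55(3):490–502, 2007.

[8] J.F.C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

[9] R. Levi, A. Lodi, and M. Sviridenko. Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities. *Math. Oper. Res.*, 33(2):461–474, 2008.

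[10] S. Li. Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities. In *Proceedings of SODA*, 2017. arXiv:1610.02056.

[11] D.V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48:277–289, 1952.

[12] A.S. Manne. Programming of economic lot sizes. *Manag. Sci.*, 4(2):115–135, 1958.

[13] A.J. Miller, G.L. Nemhauser, and M.W.P. Savelsbergh. On the polyhedral structure of a multi-item production planning model with setup times. *Math. Program.*, 94(2–3):375–405, 2003.

[14] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
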